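# The threshold for coupling hypergraph independent sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the degree at which Markovian couplings fail for the Glauber dynamics on the independent sets of a random $d$-regular $k$-uniform linear hypergraph with $n$ vertices. Fix $\eta>0$ and let $k$ be large. If $d\le(e-\eta)2^k/k$, then two copies with independent uniform starting states and common updates meet in $O(n\log n)$ steps. If $(e+\eta)2^k/k\le d\le 2^k$, then under *every* Markovian coupling such copies stay at linear distance for an exponentially long time. The value $e2^k/k$ is asymptotically the uniqueness threshold of the regular tree. Since the chain mixes in $O(n^2)$ steps whenever $d\le 2^{k-3}$, this threshold obstructs Markovian coupling without obstructing mixing.

## 1. Introduction

We study how long it takes to couple two copies of the Glauber dynamics on the independent sets of a $k$-uniform hypergraph. For random regular linear hypergraphs with $k$ large, we show that the best Markovian coupling time jumps from nearly linear to exponential at the tree uniqueness threshold, to first order in the degree.

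For independent sets in graphs, the uniqueness threshold separates tractable from intractable approximate counting [19, 20]. Its role for hypergraphs is less clear. Here an independent set is a vertex set containing no hyperedge, and a hypergraph is *linear* if any two hyperedges share at most one vertex. Bezáková et al. [2] proved uniqueness on the $\Delta$-regular tree for $\Delta\le 2^k/(2k)$, but NP-hardness already at maximum degree $5\cdot2^{k/2}$. The uniqueness threshold itself is $(e+o(1))2^k/k$; see Remark 4.4. For linear hypergraphs, Qiu and Wang [18] proved hardness at $\Delta\ge5\cdot2^{k-1}+1$, which lies on the other side of that threshold.

Hermon, Sly and Zhang [10], improving on path coupling arguments [3], proved mixing in $O(n\log n)$ steps for $\Delta\le c2^{k/2}$, for linear hypergraphs with $\Delta\le c2^k/k^2$, and for random $d$-regular hypergraphs with $d\le c2^k/k$. In each case they bound the coalescence time of the *grand coupling*, which feeds the same updates to all copies of the chain. They point out that the last bound has the order of the uniqueness threshold.

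We ask whether this agreement is an accident. How far does their coupling really work, and could a better coupling go further? Call a coupling *Markovian* if each copy has the correct transition rates given the past of both. Let $\mathcal L(n,d,k)$ be the uniform law on linear $d$-regular $k$-uniform hypergraphs with $n$ vertices. Throughout, $k$ and $d\ge2$ are fixed, and "with high probability" refers to $n\to\infty$ with $k\mid nd$. We use continuous time, in which one unit corresponds to $n$ steps.

**Theorem 1.1.** *For every $\eta\in(0,1)$ there are $k_0$ and $\gamma>0$ such that, for $k\ge k_0$, the following hold with high probability for $G\sim\mathcal L(n,d,k)$.*

1. *Let $d\le(e-\eta)2^k/k$. Under the grand coupling, two copies with independent uniform starting states differ at time $t$ with probability at most $2ne^{-\gamma t}$. The time at which the copies from all starting states have merged satisfies $\mathbb P(t_{\rm coup}>t)\le n2^ne^{-\gamma t}$.*

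2. *Let $(e+\eta)2^k/k\le d\le2^k$ and $c=k^{-6}$. For all but an $e^{-cn}$ fraction of the pairs of starting states, every Markovian coupling $(X_t,Y_t)$ satisfies*
$$\mathbb P\Big(|X_t\triangle Y_t|\ge\tfrac12k^{-3/2}n\ \text{ for all }t\le e^{cn}\Big)\ge1-e^{-cn}.$$

Thus, in this range of degrees, the coupling of [10] has asymptotically the best threshold of any Markovian coupling. From worst-case starting states Part 1 gives time $O(n)$, so the bound $O(\log n)$ of [10] remains better where it applies.

Part 2 is not explained by slow mixing. We use the following estimate, which comes from the known method of squaring the generator and decomposing it into local terms [6, 8, 12, 13].

**Proposition 1.2.** *On a linear hypergraph whose hyperedges have size at least two, the continuous-time Glauber dynamics has spectral gap at least $1-\max_v\sum_{a\ni v}2^{2-|a|}$.*

Together these results give a range of degrees, spanning a factor of order $k$, in which the chain mixes rapidly but both coupling from the past [17] and path coupling [4] fail.

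**Corollary 1.3.** *Let $k\ge k_0(\eta)$, $(e+\eta)2^k/k\le d\le2^{k-3}$ and $c=k^{-6}$. With high probability for $G\sim\mathcal L(n,d,k)$, the discrete-time Glauber dynamics mixes in $O(n^2)$ steps, and yet the following hold.*

1. *However one step of the chain is represented as a random map, the composition of $\lfloor e^{cn}\rfloor$ independent copies of that map is constant with probability at most $2e^{-cn}$.*
2. *Let $\rho$ be any metric on the state space with nonzero values in $[1,D]$. If from every pair of states some one-step coupling contracts $\rho$ in expectation by a factor $1-\theta$, then $\theta\le e^{-cn}\ln(2D)$.*

Part 1 of Theorem 1.1 uses only the local geometry of $G$. Following [10], we call a hypergraph *$R$-good* if the $R$-neighbourhood of each vertex contains at most one cycle.

**Theorem 1.4.** *For every $\eta\in(0,1)$ there are $R$, $k_0$ and $\gamma>0$ such that both bounds of Theorem 1.1, Part 1, hold on every $R$-good linear $d$-regular $k$-uniform hypergraph with $k\ge k_0$ and $d\le(e-\eta)2^k/k$.*

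The closest earlier result is that of Kumar and Ramesh [14]. They constructed graphs on which the Jerrum–Sinclair chain mixes rapidly while all Markovian couplings take exponential time. Like them, we show that the distance between the copies is pushed away from zero. In physics, the failure of particular couplings before the mixing transition is called damage spreading [1, 11]. For spin glasses on sparse random graphs, simulations place it near the tree uniqueness threshold [16]. Rapid mixing beyond uniqueness is known for the hard-core model on random regular graphs [5, 8].

We do not treat small $k$, degrees $(e+o(1))2^k/k$, or couplings that look into the future as in [9].

### 1.1. Proof outline

Put $\alpha=kd2^{-k}$. A disagreement is repaired at rate at most $1$. While it lasts, it can block a vertex in one copy only, and an attempt to occupy that vertex then creates a new disagreement under any coupling. In equilibrium this happens at an average rate $w$ with $we^w\approx\alpha$. The critical value $w=1$ corresponds to $\alpha=e$.

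Below the threshold, the difficulty is that the creation rate can be exponentially large in $k$ in rare configurations. In Section 4 we control the expected damage in $\ell^2$, where the contribution of these configurations is absorbed by a Dirichlet form. This uses Proposition 1.2, which is proved in Section 3.

Above the threshold, the difficulty is that at any instant many occupied vertices block nothing. A coupling might try to keep its disagreements on such vertices, so the instantaneous drift is not enough. However, blocking hyperedges appear and disappear on the time scale $1/k$, while disagreements last for a time of order one. In Section 5 we average over an intermediate time scale and show that *all* sets of about $k^{-3/2}n$ vertices force new disagreements at nearly the average rate. This is a property of a single trajectory, so it does not depend on the coupling. Section 6 proves Corollary 1.3.

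## 2. Preliminaries

### 2.1. The model

Let $G=(V,F)$ be a hypergraph, $\Omega$ its family of independent sets, and $\pi$ the uniform law on $\Omega$. We write $\sigma+v$ and $\sigma-v$ for adding and removing a vertex. A vertex $v$ is *blocked* in $\sigma$ by $a\in F$ if $v\in a$ and $a-v\subseteq\sigma$.

In the continuous-time Glauber dynamics, each occupied vertex is removed at rate $1/2$, and each vacant unblocked vertex is added at rate $1/2$. This is the discrete-time chain run at the rings of a Poisson clock of rate $n$.

For a family $\mathcal S$ of sets and $h:\mathcal S\to\mathbb R$, let $\bar h$ be the average of $h$, and put
$$\|h\|^2=\sum_{\sigma\in\mathcal S}h(\sigma)^2,\qquad \mathcal E(h)=\frac12\sum_{\sigma,\,v\notin\sigma:\ \sigma,\sigma+v\in\mathcal S}\big(h(\sigma+v)-h(\sigma)\big)^2 .$$
We write $\mathcal E^B(h)$ for the part of this sum with $v\in B$. The spectral gap is the largest $\lambda$ with $\lambda\|h-\bar h\|^2\le\mathcal E(h)$ for all $h$ on $\Omega$. We denote by $Q_K$ the family of proper subsets of a $K$-element set.

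### 2.2. Couplings

A *Markovian coupling* is a pair of right-continuous processes adapted to a common filtration, each of which is a Glauber dynamics with respect to that filtration. Such couplings are also called co-adapted. They may use the whole past and extra randomness, and the two copies may jump simultaneously at different vertices.

In the *grand coupling*, each vertex $v$ receives updates $(v,0)$ and $(v,1)$, each at rate $1/2$. The first removes $v$ from every copy. The second adds $v$ to every copy in which it is not blocked. We write $X^\sigma_t$ for the copy started at $\sigma$.

### 2.3. The configuration model

Take $m=nd/k$ hyperedges with $k$ *slots* each, and match the $N=nd$ slots uniformly with $d$ copies of each vertex. The numbers of short cycles are asymptotically independent Poisson variables [7]. Hence, with probability bounded away from zero as $n\to\infty$, no hyperedge repeats a vertex and the hypergraph is linear. Given this event, the law is $\mathcal L(n,d,k)$. Statements that hold with high probability therefore transfer to $\mathcal L(n,d,k)$.

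Distances count hyperedges. The $R$-neighbourhood of $u$ is the incidence graph of the hyperedges that contain a vertex at distance less than $R$ from $u$. For fixed $R$, a random regular hypergraph is $R$-good with high probability [10, Proposition 5.2]; see also [15, Lemma 2.1]. Thus Theorem 1.4 implies Theorem 1.1, Part 1.

Let $\mathbb P_{\rm iid}$ be the law under which the slots receive independent uniform vertices.

**Lemma 2.1.** *Let $E$ be an event of the configuration model.*

1. *If $V$ is split into $L$ classes and $E$ depends only on the class received by each slot, then $\mathbb P(E)\le(N+1)^L\,\mathbb P_{\rm iid}(E)$.*
2. *If $E$ depends only on the vertices in $j<N$ given slots, then $\mathbb P(E)\le(1-j/N)^{-j}\,\mathbb P_{\rm iid}(E)$.*

*Proof.* For Part 1, condition $\mathbb P_{\rm iid}$ on each class $C$ receiving exactly $d|C|$ slots. This gives the correct law for the classes. This vector of counts is a mode of the multinomial distribution, so it has probability at least $(N+1)^{-L}$. For Part 2, any assignment of vertices to $j$ slots has probability at most $(d/(N-j))^j$. ∎

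## 3. A Poincaré inequality for linear hypergraphs

We begin with a single hyperedge.

**Lemma 3.1.** *For $K\ge2$ and $h:Q_K\to\mathbb R$, we have $\mathcal E(h)\ge(1-2^{2-K})\|h-\bar h\|^2$.*

*Proof.* Identify $Q_K$ with $\{\pm1\}^K\setminus\{\mathbf 1\}$. Extend $h$ by letting $h(\mathbf 1)$ be the average of $h$ over the neighbours $\mathbf 1^{(i)}$ of $\mathbf 1$, and write $h=\sum_S\hat h(S)\prod_{i\in S}x_i$. Put
$$b_i=h(\mathbf 1^{(i)})-h(\mathbf 1)=-2\sum_{S\ni i}\hat h(S).$$
Then $\sum_ib_i=0$, and the Dirichlet form on $Q_K$ is
$$\mathcal E(h)=2^K\sum_S|S|\hat h(S)^2-\tfrac12|b|^2 .$$

Choose a unit vector $\beta$ with $\sum_i\beta_i=0$ and $\beta\cdot b=|b|$. Writing $\beta(S)=\sum_{i\in S}\beta_i$, we have $|b|=-2\sum_S\hat h(S)\beta(S)$ and $\sum_{|S|=j}\beta(S)^2=\binom{K-2}{j-1}$. For $\zeta=2^{2-K}$ this gives
$$\sum_{S\ne\varnothing}\frac{\beta(S)^2}{|S|-1+\zeta}\le\frac1\zeta+2^{K-2}=2^{K-1}.$$
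By Cauchy–Schwarz, $\frac12|b|^2\le2^K\sum_{S\neq\varnothing}(|S|-1+\zeta)\hat h(S)^2$. Therefore
$$\mathcal E(h)\ge(1-\zeta)2^K\sum_{S\ne\varnothing}\hat h(S)^2\ge(1-\zeta)\|h-\bar h\|^2 .\qquad∎$$

*Proof of Proposition 1.2.* Let $H_v$ be the identity minus the conditional expectation given the configuration off $v$. These are orthogonal projections on $L^2(\pi)$, and the generator is $-H$ with $H=\sum_vH_v$. Put $H_a=\sum_{v\in a}H_v$.

If $u\ne v$ lie in no common hyperedge, their states are independent given all the others. Then $H_u$ and $H_v$ commute, so $H_uH_v\succeq0$. Every other pair lies in exactly one hyperedge. Hence
$$H^2\succeq H+\sum_{a\in F}(H_a^2-H_a).$$

Fix the configuration off $a$. Any other hyperedge meets $a$ in at most one vertex, and either forbids that vertex or imposes no constraint. If some vertex is forbidden, the admissible configurations on $a$ form a cube. The projections then commute, and $H_a^2-H_a\succeq0$. Otherwise the admissible configurations form $Q_{|a|}$, where the nonzero eigenvalues of $H_a$ are at least $1-2^{2-|a|}$ by Lemma 3.1.

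In both cases $H_a^2-H_a\succeq-2^{2-|a|}H_a$. Thus $H^2\succeq\big(1-\max_v\sum_{a\ni v}2^{2-|a|}\big)H$. The chain is irreducible, so the claim follows. ∎

## 4. Locally tree-like hypergraphs

In this section $G$ is linear and $d$-regular with $\alpha\le e-\eta$. Put $\kappa=\sqrt{1-\eta/e}$, and fix $\gamma\in(0,1)$ such that
$$(1+\gamma)^2(\kappa+\gamma)\le1-2\gamma .\tag{4.1}$$
We assume that $G$ is $(r+1)$-good, where $r=r(\eta)\ge2$ is chosen in Lemma 4.3, and that $k$ is large in terms of $\eta$.

### 4.1. Adjacent pairs

For $u\in V$ let $\Omega_u=\{\sigma\subseteq V-u:\sigma+u\in\Omega\}$. For $\sigma\in\Omega_u$ and $v\notin\sigma+u$, say that $v$ *conflicts* with $u$ at $\sigma$ if $\sigma+v\in\Omega$ but $\sigma+u+v\notin\Omega$. This relation is symmetric in $u$ and $v$. Let $c_u(\sigma)$ be the number of such $v$.

**Proposition 4.1.** *For every $u\in V$ and $h:\Omega_u\to\mathbb R$,*
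$$\frac12\sum_{\sigma\in\Omega_u}c_u(\sigma)h(\sigma)^2\le(1-\gamma)\|h\|^2+\mathcal E(h).$$

We first deduce the theorem.

*Proof of Theorem 1.4.* For $\sigma\in\Omega_u$ let $f_{t,u}(\sigma)=\mathbb E|X^\sigma_t\triangle X^{\sigma+u}_t|$. Consider the first update applied to the pair $(\sigma,\sigma+u)$.

- Either update at $u$ merges the two copies.
- An update $(v,1)$ with $v$ in conflict with $u$ produces $(\sigma+v,\sigma+u)$. By the triangle inequality, the expected distance at time $t$ from this pair is at most $f_{t,v}(\sigma)+f_{t,u}(\sigma)$.
- Any other update does nothing or produces $(\sigma',\sigma'+u)$, where $\sigma'\in\Omega_u$ differs from $\sigma$ in one vertex. Each such $\sigma'$ arises at rate $1/2$.

The backward equation therefore gives
$$\frac{d}{dt}f_{t,u}(\sigma)\le-f_{t,u}(\sigma)+\frac12\sum_{\sigma'}\big(f_{t,u}(\sigma')-f_{t,u}(\sigma)\big)+\frac12\sum_{v\text{ conflicts with }u}f_{t,v}(\sigma).$$
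Multiply by $f_{t,u}(\sigma)\ge0$ and sum over $u$ and $\sigma$. Using $xy\le(x^2+y^2)/2$, the symmetry of conflicts, and Proposition 4.1, we get
$$\frac12\frac d{dt}\sum_u\|f_{t,u}\|^2\le\sum_u\Big(-\|f_{t,u}\|^2-\mathcal E(f_{t,u})+\frac12\sum_\sigma c_u(\sigma)f_{t,u}(\sigma)^2\Big)\le-\gamma\sum_u\|f_{t,u}\|^2 .$$
Since $f_{0,u}=1$, Cauchy–Schwarz yields
$$\sum_u\sum_{\sigma\in\Omega_u}f_{t,u}(\sigma)\le n|\Omega|e^{-\gamma t}.\tag{4.2}$$
If all adjacent pairs have merged, then all copies have. Hence $\mathbb P(t_{\rm coup}>t)\le n2^ne^{-\gamma t}$.

For the other bound, fix the updates and let $g_v(\sigma)=\mathbf 1\{v\in X_t^\sigma\}$. The spectral gap is at least $1/2$ by Proposition 1.2. So for independent uniform $\sigma,\sigma'$, the probability that $g_v(\sigma)\ne g_v(\sigma')$ is $2\operatorname{Var}_\pi(g_v)\le4\mathcal E(g_v)/|\Omega|$. Summing over $v$ and averaging over the updates gives $2/|\Omega|$ times the left side of (4.2). This is at most $2ne^{-\gamma t}$. ∎

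### 4.2. Proof of Proposition 4.1

Fix $u$. Call a hyperedge $a\ni u$ *free* in $\sigma\in\Omega_u$ if no vertex of $a-u$ is blocked in $\sigma$ by a hyperedge other than $a$. By linearity, this depends only on $\sigma\setminus a$.

Delete $u$ from its $(r+1)$-neighbourhood. Call $a\ni u$ *plain* if its component is a tree containing no other hyperedge through $u$. Since there is at most one cycle, all but at most two hyperedges through $u$ are plain. For plain $a$, let $B_a$ be the set of vertices of its component at distance at most $r$ from $u$. These sets are disjoint.

We need two lemmas, which are proved in Section 4.3.

**Lemma 4.2.** *Let $K=k-1\ge5$. Every $h:Q_K\to\mathbb R$ satisfies*
$$\frac12\sum_{|\sigma|=K-1}h(\sigma)^2\le(1+\gamma)k2^{-k}\|h\|^2+\frac{10}{\gamma K}\mathcal E(h).$$

**Lemma 4.3.** *For a suitable $r=r(\eta)$, every plain $a$ and every $h:\Omega_u\to\mathbb R$ satisfy*
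$$\sum_{\sigma:\ a\text{ free}}h(\sigma)^2\le\frac{(1+\gamma)(\kappa+\gamma)}{\alpha}\|h\|^2+\frac4\gamma\mathcal E^{B_a}(h).$$

*Proof of Proposition 4.1.* If $v$ conflicts with $u$ at $\sigma$, then some hyperedge $a\ni u,v$ has $\sigma\cap a=a-u-v$. This hyperedge is free, because $a-u\subseteq\sigma+v\in\Omega$. Thus
$$c_u(\sigma)\le\sum_{a\ni u}\mathbf 1\{a\text{ free},\ |\sigma\cap a|=k-2\}.$$
For a fixed value of $\sigma\setminus a$ that makes $a$ free, $\sigma\cap a$ ranges over all proper subsets of $a-u$. Apply Lemma 4.2 for each such value. The sets $a-u$ are disjoint, so
$$\frac12\sum_\sigma c_u(\sigma)h(\sigma)^2\le(1+\gamma)k2^{-k}\sum_{a\ni u}\ \sum_{\sigma:\ a\text{ free}}h(\sigma)^2+\frac{10}{\gamma(k-1)}\mathcal E(h).$$
Bound the inner sum by Lemma 4.3 when $a$ is plain, and by $\|h\|^2$ otherwise. The right side is then at most
$$\Big((1+\gamma)^2(\kappa+\gamma)+4k2^{-k}\Big)\|h\|^2+\Big(\frac{8k2^{-k}}\gamma+\frac{10}{\gamma(k-1)}\Big)\mathcal E(h).$$
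By (4.1), this gives the claim for large $k$. ∎

### 4.3. Remaining lemmas

*Proof of Lemma 4.2.* For $1\le j\le K-1$, let $m_j$ be the root mean square of $h$ on level $j$, meaning the sets that miss $j$ elements. These levels contain $2^K-2$ sets, so some $j$ has $m_j^2\le\|h\|^2/(2^K-2)$.

There are $n_i=K\binom{K-1}i$ adjacent pairs between levels $i$ and $i+1$. Each end of a uniform such pair is uniform on its level. By the triangle inequality in $L^2$,
$$|m_i-m_{i+1}|\le(2\mathcal E_i/n_i)^{1/2},$$
where $\mathcal E_i$ is the contribution of these pairs to $\mathcal E(h)$. Since $\sum_{i=1}^{K-2}1/n_i\le5/K^2$, Cauchy–Schwarz gives $m_1\le m_j+\sqrt{10\mathcal E(h)}/K$.

The quantity to be bounded is $Km_1^2/2$. Now use $(x+y)^2\le(1+\gamma)x^2+2y^2/\gamma$ and $(k-1)/(2^k-4)\le k2^{-k}$. ∎

*Proof of Lemma 4.3.* Fix $\sigma\setminus B_a$. This forbids some vertices at depth $r$ and has no other effect on $B_a$. Hence $\sigma\cap B_a$ ranges over the independent sets of the following linear hypergraph $T$. Take $a-u$ and the hyperedges contained in $B_a$, and delete the forbidden vertices together with the hyperedges containing them.

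By Proposition 1.2, the spectral gap for $T$ is at least $1-d2^{3-k}\ge1/2$. Let $\nu$ be the probability that $a$ is free in a uniform independent set of $T$. With norms taken over these independent sets,
$$\|h\mathbf 1\{a\text{ free}\}\|\le\sqrt\nu\,\|h\|+\|h-\bar h\|\le\sqrt\nu\,\|h\|+\sqrt{2\mathcal E(h)}.$$
After squaring and summing over $\sigma\setminus B_a$, it remains to show that $\alpha\nu\le\kappa+\gamma$.

For $v\in B_a$, let $q_v$ be the probability that $v$ is occupied in a uniform independent set of the part of $T$ consisting of $v$ and its descendants. Set $q_v=0$ if $v$ is forbidden. Put $y_v=(2q_v)^{k-1}\in[0,1]$. A vertex at depth less than $r$ satisfies
$$\frac{q_v}{1-q_v}=\prod_{b}\Big(1-\prod_{x\in b-v}q_x\Big)=\prod_b\big(1-2^{1-k}y_b\big).$$
Here $b$ runs over the $d-1$ child hyperedges of $v$ in $G$, and $y_b$ is the geometric mean of $y_x$ over $x\in b-v$. Let $y$ be the average of the $y_b$. It lies between the smallest and the largest value of $y_x$ at the next depth. The logarithm of the last product is $-2\alpha y/k+O(2^{-k})$, so
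$$y_v=e^{-\alpha y}+O(1/k).\tag{4.3}$$

In the coordinate $z=\sqrt{\alpha y}$, the map $y\mapsto e^{-\alpha y}$ becomes $\psi(z)=\sqrt\alpha\,e^{-z^2/2}$. We have $|\psi'|\le\sqrt{\alpha/e}\le\kappa$. The fixed point $z_*$ of $\psi$ satisfies $z_*^2=|\psi'(z_*)|\le\kappa$.

Let $\varrho_j$ be the maximum of $|\sqrt{\alpha y_v}-z_*|$ over the vertices at depth $j$. Then $\varrho_r\le2$, and (4.3) gives $\varrho_j\le\kappa\varrho_{j+1}+O(1/k)$. Taking $r$ and then $k$ large, we obtain $\alpha y_v\le\kappa+\gamma/2$ for all $v\in a-u$.

Without the hyperedge $a-u$, the subtrees at the vertices $v\in a-u$ are independent, and $v$ is unblocked with probability $2q_v$. Restoring that hyperedge conditions on an event of probability at least $1-2^{1-k}$. Therefore
$$\alpha\nu\le\frac{\alpha\prod_{v\in a-u}2q_v}{1-2^{1-k}}\le\frac{\kappa+\gamma/2}{1-2^{1-k}}\le\kappa+\gamma.\qquad∎$$

**Remark 4.4.** The same recursion locates the uniqueness threshold. By the usual monotonicity argument (cf. [2, Section 7]), uniqueness on the $d$-regular tree holds exactly when the decreasing map $\Phi$, defined by $\Phi/(1-\Phi)=(1-q^{k-1})^{d-1}$, has no orbit of period two.

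For bounded $\alpha$, this map in the coordinate $z$ is $\psi+O(1/k)$, and direct differentiation shows that its derivative is $\psi'+O(1/k)$. So it is a contraction when $\alpha\le e-\eta$ and $k$ is large.

In the other direction, at the fixed point $q$ of $\Phi$ we have
$$|\Phi'(q)|=\frac{(d-1)(k-1)q^{k-1}(1-q)}{1-q^{k-1}}\ge\frac{k-1}2\ln\frac{1-q}q .$$
The last expression increases with $d$. For bounded $\alpha$ it equals $W+o(1)$, where $We^W=\alpha$. Hence for $\alpha\ge e+\eta$ and large $k$ the fixed point is repelling, which forces an orbit of period two. The threshold is therefore $(e+o(1))2^k/k$.

## 5. Random regular hypergraphs

We now prove Theorem 1.1, Part 2, so $e+\eta\le\alpha\le k$. We take $k$ large in terms of $\eta$, and then $n$ large. Within this section $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, uniformly in $d$.

### 5.1. Spreading paths

The function
$$\phi(q)=-q\ln q-(1-q)\ln(1-q)+\frac dk\ln(1-q^k)$$
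satisfies $\phi''\le-4$. Let $p$ be its maximizer, and put $w=kdp^k$. Writing $p=(1-y)/2$, the equation $\phi'(p)=0$ reads
$$\ln\frac{1+y}{1-y}=\frac{dp^{k-1}}{1-p^k}.$$
Thus $y>0$ and $2y\le3e^{-(k-1)y}$, which gives $y\le2k^{-1}\ln k$. The same equation then gives $w=ky+o(1)$. Since $w=\alpha(1-y)^k$, it follows that $we^w=(1+o(1))\alpha$. Also $\ln2-\phi(p)\le y^2+2w/k^2$. Hence there is $\delta=\delta(\eta)\in(0,1/10)$ such that
$$0<\tfrac12-p\le\frac{\ln k}k,\qquad1+20\delta\le w\le3\ln k,\qquad\ln2-\phi(p)=O\Big(\frac{\ln^2k}{k^2}\Big).\tag{5.1}$$

We use the scales
$$\epsilon=k^{-3/2},\qquad s=k^{-9/10},\qquad J=\lceil k^{1/10}\rceil,\qquad\tau=Js\le2k^{-4/5}.$$

**Definition 5.1.** Let $\sigma,S\subseteq V$ and $A\subseteq\sigma\cap S$. A hyperedge is *tight* if exactly one of its slots lies outside $\sigma\cup S$. The vertex in that slot is its *target*. A tight hyperedge is *useful* if its other $k-1$ slots all lie in $\sigma$ and exactly one of them lies in $A$. Let $\Gamma(\sigma;A,S)$ be the number of useful hyperedges whose target is not the target of another tight hyperedge.

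In the application, $S$ contains all disagreements and $A$ is a set of persistent ones. Suppose that $\sigma,\sigma'\in\Omega$ satisfy $\sigma\triangle\sigma'\subseteq S$ and $A\subseteq\sigma\setminus\sigma'$. Then
$$\#\{v\notin\sigma\cup\sigma':\ v\text{ is blocked in }\sigma\text{ but not in }\sigma'\}\ge\Gamma(\sigma;A,S).\tag{5.2}$$
Indeed, let $a$ be counted by $\Gamma$, with target $v$. Then $v\notin\sigma\cup S\supseteq\sigma'$. The hyperedge $a$ blocks $v$ in $\sigma$, but not in $\sigma'$, because it meets $A$. Any other hyperedge blocking $v$ in $\sigma'$ would be tight with target $v$. Finally, the hyperedges counted by $\Gamma$ have distinct targets.

**Definition 5.2.** A path $(x_t)_{0\le t\le\tau}$ in $\Omega$ is *spreading* if
$$\int_0^\tau\Gamma(x_t;A,S)\,dt\ge\tau\big(2w|A|-9\delta\epsilon n\big)$$
for all $A\subseteq S\subseteq V$ such that $|S|\le2\epsilon n$ and $A\subseteq x_t$ for every $t$.

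**Proposition 5.3.** *With high probability, $G$ is such that the stationary Glauber dynamics on $[0,\tau]$ is spreading with probability at least $1-\exp(-nk^{-5})$.*

The proof occupies Sections 5.3–5.5. We first derive the lower bound from it.

### 5.2. Proof of Theorem 1.1, Part 2

Divide time into windows of length $\tau$, and consider the first $L=\lceil e^{cn}/\tau\rceil$ of them. By Proposition 5.3, the stationary chain is spreading in all of these except with probability $e^{-4cn}$. By Markov's inequality, this failure probability is at most $e^{-2cn}$ from all but an $e^{-2cn}$ fraction of starting states.

Put $\ell=\epsilon n$. By Lemma 5.4 below we may assume $|\Omega|\ge2^{n/2}$, so at most a $2^{-n/4}$ fraction of pairs lie within distance $\ell$. Hence all but an $e^{-cn}$ fraction of pairs consist of two starting states as above, at distance at least $\ell$. Fix such a pair and any Markovian coupling, and let $D_t=X_t\triangle Y_t$.

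**Two counting processes.** Consider one window, shifted to $[0,\tau]$. Let $M_t$ count the flips, by either copy, of vertices that belong to $D$ just before the flip. Let $B_t$ count the additions, to either copy, of a vertex that is blocked in the other copy just before the addition.

Every exit of a vertex from $D$ is counted by $M$. Every addition counted by $B$ brings a vertex into $D$, since the other copy cannot add that vertex at the same moment.

Each of $M$ and $B$ is a sum of two counting processes with unit jumps, one for each copy. Since the coupling is Markovian, the compensator of $M$ is at most $\int_0^t|D_u|\,du$. The compensator of $B$ is $\Lambda_t=\frac12\int_0^tb_u\,du$, where $b_u$ counts the vertices that are vacant in both copies and blocked in exactly one.

For a counting process $C$ with unit jumps and continuous compensator $\tilde C$, the process $\exp(\theta C_t-(e^\theta-1)\tilde C_t)$ is a supermartingale. Apply the maximal inequality to our four processes, with $\theta=\delta$ for those in $M$ and $\theta=-\delta$ for those in $B$. Except with probability $4\exp(-\delta^2\tau\ell/2)$, we obtain
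$$M_t\le(1+\delta)\int_0^t|D_u|\,du+\delta\tau\ell\quad\text{for all }t\le\tau,\qquad B_\tau\ge(1-\delta)\Lambda_\tau-\delta\tau\ell.\tag{5.3}$$

With probability at least $1-e^{-cn}$, in each of the $L$ windows both copies are spreading and (5.3) holds. On this event we show that $|D_0|\ge\ell$ implies $|D_t|\ge\ell/2$ throughout the window and $|D_\tau|\ge\ell$. Induction over the windows then proves the theorem.

**One window.** Let $D_t^*=\max_{u\le t}|D_u|\ge\ell$. By (5.3), $M_t\le(1+2\delta)\tau D_t^*$. Thus
$$|D_t|\ge D_t^*-M_t\ge(1-2\tau)D_t^*\ge\ell/2 .$$
If $D^*_\tau\ge(1+3\tau)\ell$, the same inequality gives $|D_\tau|\ge\ell$.

Suppose instead that $D_\tau^*<(1+3\tau)\ell$. Then $M_\tau\le(1+3\delta)\tau\ell$. Let $S=\bigcup_{t\le\tau}D_t$, and let $A$ be the set of vertices of $D_0$ that neither copy flips in the window. We have
$$|S|\le|D_\tau|+M_\tau\le2\ell,\qquad|A|\ge\ell-M_\tau\ge(1-2\tau)\ell .$$
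By (5.2),
$$b_t\ge\Gamma(X_t;A\cap X_0,S)+\Gamma(Y_t;A\cap Y_0,S).$$
The spreading property holds for all sets at once, so it applies to these random ones. It gives
$$\Lambda_\tau\ge\tau(w|A|-9\delta\ell)\ge(1+10\delta)\tau\ell,$$
where we used (5.1) and $2\tau w\le\delta$. By (5.3),
$$B_\tau\ge\big((1-\delta)(1+10\delta)-\delta\big)\tau\ell\ge(1+3\delta)\tau\ell\ge M_\tau .$$
Therefore $|D_\tau|\ge|D_0|+B_\tau-M_\tau\ge\ell$. ∎

### 5.3. Typical independent sets

Call $\sigma\subseteq V$ *balanced* if $\big||\sigma|/n-p\big|\le k^{-2}$. Let $\Omega_*$ be the family of balanced independent sets with at most $nk^{-4/5}$ blocked vertices.

**Lemma 5.4.** *With high probability, $|\Omega|\ge2^n\exp(-nk^{-9/5})$ and $\pi(\Omega\setminus\Omega_*)\le\exp(-nk^{-4})$.*

*Proof.* Work in the configuration model, and define $\Omega$ by ignoring hyperedges that repeat a vertex. There are no such hyperedges on the event on which we finally condition.

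**First moments.** Let $g(i)$ be the probability that a uniform set of $i$ slots contains no whole hyperedge. This is nonincreasing in $i$. The probability that no hyperedge has all its slots in $\sigma$ is $g(d|\sigma|)$.

Select each slot independently with probability $q$, and let $\xi$ be the number selected. Then $\mathbb Eg(\xi)=(1-q^k)^m$. If $qN$ is an integer, it is a median of $\xi$, so
$$g(qN)\le2(1-q^k)^m .\tag{5.4}$$

Now take $q=p$ and condition on no whole hyperedge being selected. The hyperedges remain independent, and each has at least $k(p-p^k)$ selected slots on average. So $\xi\ge(p-2^{-k})N$ with conditional probability at least $1/2$. It follows that $g(i)\ge\frac12(1-p^k)^m$ for $i\le(p-2^{-k})N$. Counting the sets of size $\lfloor(p-2^{-k})n\rfloor$ gives
$$\ln\mathbb E|\Omega|\ge n\big(\phi(p)-2^{-k}\big).$$

**Concentration.** Adding a hyperedge $a$ with $k$ distinct vertices multiplies $|\Omega|$ by a factor in $[1-2^{-k},1]$. Indeed, each independent set containing $a$ yields $2^k$ independent sets by deleting subsets of $a$, and these families are disjoint. Exchanging the vertices in two slots therefore changes $\ln|\Omega|$ by at most $2^{2-k}$.

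Expose the slots one at a time. The Doob martingale of $\ln|\Omega|$ then has increments at most $2^{2-k}$. The Azuma–Hoeffding bound on exponential moments gives
$$\ln\mathbb E|\Omega|\le\mathbb E\ln|\Omega|+N2^{3-2k}\le\mathbb E\ln|\Omega|+8n2^{-k}.$$
The corresponding tail bound shows that, with high probability,
$$\ln|\Omega|\ge n\big(\phi(p)-10\cdot2^{-k}\big).\tag{5.5}$$
Together with (5.1), this proves the first claim.

**Atypical sets.** By (5.4) and $\phi''\le-4$, the expected number of unbalanced sets containing no hyperedge is at most $2(n+1)\exp(n(\phi(p)-2k^{-4}))$.

For balanced $\sigma$, the number of blocked vertices is at most the number of hyperedges with exactly one slot outside $\sigma$. Under $\mathbb P_{\rm iid}$ this is binomial with mean at most $2wn/k$. By Lemma 2.1 it exceeds $nk^{-4/5}$ with probability at most
$$(N+1)^2\big(2ewk^{-1/5}\big)^{nk^{-4/5}}\le\exp(-nk^{-4/5}).$$
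So the expected number of balanced sets for which this happens is at most $2^n\exp(-nk^{-4/5})$. Apply Markov's inequality to both counts and compare with (5.5) and the first claim. This proves the second claim. ∎

### 5.4. Snapshots

Call a sequence $\sigma_1,\dots,\sigma_J\subseteq V$ *separated* if each $\sigma_j$ is balanced and $|\sigma_i\setminus\sigma_j|\ge sn/10$ for $i<j$. Call it *deficient* if there are $A\subseteq S$ with $|S|\le2\epsilon n$ and $A\subseteq\bigcap_j\sigma_j$ such that
$$\sum_{j=1}^J\Gamma(\sigma_j;A,S)<J\big(2w|A|-8\delta\epsilon n\big).\tag{5.6}$$

**Lemma 5.5.** *In the configuration model, any fixed separated sequence is deficient with probability at most $e^{-\epsilon n}$.*

*Proof.* Fix $A$ and $S$. Say that a hyperedge is tight, or useful, *at $j$* if it is so for $(\sigma_j;A,S)$. A *collision* is a triple $(j,a,a')$ in which $a$ is useful at $j$, and $a'\ne a$ is tight at $j$ with the same target. Define:

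- $U$, the number of hyperedges that are useful at some $j$;
- $T$, the number of hyperedges that are tight at two or more values of $j$;
- $P$, the largest size of a family of collisions whose hyperedges are all distinct.

We claim that
$$\sum_j\Gamma(\sigma_j;A,S)\ge U-3P-3JT.\tag{5.7}$$
Let $L_j$ count the hyperedges useful at $j$ that share their target with another hyperedge tight at $j$. The left side of (5.7) is at least $U-\sum_jL_j$.

If a shared target has $i\ge1$ useful hyperedges, its tight hyperedges form at least $\max(1,\lfloor i/2\rfloor)\ge i/3$ disjoint collisions. So for each $j$ we can choose at least $L_j/3$ disjoint collisions. At most $JT$ of all the chosen collisions involve a hyperedge counted by $T$. The remaining ones have distinct hyperedges. Hence $\sum_jL_j\le3(P+JT)$, which proves (5.7).

The variables $T$ and $U$ depend only on which of the sets $\sigma_1,\dots,\sigma_J,A,S$ contain each slot. By Lemma 2.1, we may estimate them under $\mathbb P_{\rm iid}$ at the cost of a factor $(N+1)^{2^{J+2}}$. Under $\mathbb P_{\rm iid}$ both are binomial.

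**The variable $T$.** A hyperedge that is tight at both $i$ and $j$ has at least $k-2$ slots in $(\sigma_i\cap\sigma_j)\cup S$. This set has density at most
$$p+k^{-2}-s/10+2\epsilon\le p(1-s/10).$$
So the expected number of triples $(i,j,a)$ with $i<j$ and $a$ tight at both is at most
$$J^2mk^2p^{k-2}e^{-(k-2)s/10}\le5wJ^2n\,e^{-(k-2)s/10}\le\epsilon n\exp(-k^{1/11}).\tag{5.8}$$
The Chernoff bound gives
$$\mathbb P_{\rm iid}(T\ge\delta\epsilon n)\le\exp\big(-\tfrac12\delta k^{1/11}\epsilon n\big).$$

**The variable $U$.** The expected number of hyperedges useful at $j$ is
$$\mu_j=mk(k-1)\frac{|A|}n\Big(1-\frac{|\sigma_j\cup S|}n\Big)\Big(\frac{|\sigma_j\setminus A|}n\Big)^{k-2}.$$
The sets $\sigma_j\cup S$ and $\sigma_j\setminus A$ have density $p+O(k^{-3/2})$. By (5.1),
$$\mu_j=2w|A|\big(1+O(k^{-1/2})\big).$$
Bonferroni's inequality and (5.8) now give
$$J(2w|A|-\delta\epsilon n)\le\mathbb E_{\rm iid}U\le\sum_j\mu_j\le5wJ\epsilon n .$$
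By the Chernoff bound,
$$\mathbb P_{\rm iid}\big(U\le J(2w|A|-2\delta\epsilon n)\big)\le\exp\Big(-\frac{\delta^2J\epsilon n}{10w}\Big).$$

**The variable $P$.** Under $\mathbb P_{\rm iid}$, the expected number of hyperedges tight at $j$ with a prescribed target is at most $d(|\sigma_j\cup S|/n)^{k-1}\le3w/k$. So the expected number of collisions is at most $\mu=15w^2J\epsilon n/k$.

Let $r=\lceil\delta J\epsilon n\rceil$. By independence, the expected number of families of $r$ collisions with distinct hyperedges is at most $\mu^r/r!$. Each family involves $2rk$ slots. Since $r\le n$, Part 2 of Lemma 2.1 costs a factor of at most $(1-2k/d)^{-2rk}\le2^r$. In the configuration model we therefore have
$$\mathbb P(P\ge\delta J\epsilon n)\le(2e\mu/r)^r\le\exp(-\delta J\epsilon n).$$

**Union bound.** Outside these three events, (5.7) contradicts (5.6). Including the polynomial factors from Lemma 2.1, their total probability is at most $\exp(-k^{1/20}\epsilon n)$. The number of pairs $(A,S)$ is at most $(e/\epsilon)^{2\epsilon n}=\exp(O(\ln k)\,\epsilon n)$. The lemma follows. ∎

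### 5.5. Proof of Proposition 5.3

The Glauber trajectory depends on $G$, so Lemma 5.5 does not apply to it directly. We compare it with the stationary walk $Z$ on all subsets of $V$, which flips each vertex at rate $1/2$ and is independent of $G$. The hypercube walk is used in [10] as a dominating process. Here we use it as a reference measure.

For $\theta\in[0,s)$, the *$\theta$-sample* of a path is $(x_\theta,x_{\theta+s},\dots,x_{\theta+(J-1)s})$. Let $E_\theta$ be the event that this sample is deficient and all its members are balanced.

If $t'-t\ge s$, then $|Z_t\setminus Z_{t'}|$ is binomial with mean at least $sn/5$. It is below $sn/10$ with probability at most $e^{-sn/40}$. Conditioning on $Z$ and applying Lemma 5.5, we obtain
$$\mathbb P(Z\in E_\theta)\le J^2e^{-sn/40}+e^{-\epsilon n}\le2e^{-\epsilon n}.$$
By stationarity, $\mathbb P(Z\in E_\theta\mid G)$ does not depend on $\theta$. By Markov's inequality, it is at most $e^{-\epsilon n/2}$ with high probability. Fix a linear $G$ for which this bound and Lemma 5.4 hold.

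Let $X$ be the stationary Glauber dynamics, and let $\beta(\sigma)$ be the number of vertices blocked in $\sigma$. All allowed jumps of $X$ and $Z$ have rate $1/2$. Their total jump rates are $(n-\beta)/2$ and $n/2$ respectively. So the density of the law of $X$ with respect to that of $Z$, at a path in $\Omega$, is
$$\frac{2^n}{|\Omega|}\exp\Big(\frac12\int_0^\tau\beta(x_t)\,dt\Big).$$
On paths that stay in $\Omega_*$, this is at most
$$\exp\big(nk^{-9/5}+nk^{-8/5}\big)\le e^{\epsilon n/4}.$$
Hence, for each $\theta$, the probability that $X$ stays in $\Omega_*$ and has a deficient $\theta$-sample is at most $e^{-\epsilon n/4}$. By stationarity, the probability that $X$ leaves $\Omega_*$ during $[0,\tau]$ is at most $(1+n\tau/2)\,\pi(\Omega\setminus\Omega_*)$.

By Fubini's theorem and Markov's inequality, the set of $\theta$ with a deficient sample has measure at most $\delta s/(4w)$, except with probability
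$$\frac{4w}\delta e^{-\epsilon n/4}+n\exp(-nk^{-4})\le\exp(-nk^{-5}).$$
Suppose that this set does have measure at most $\delta s/(4w)$, and let $A,S$ be as in Definition 5.2. Since $\Gamma\ge0$ and $2w|A|\le4w\epsilon n$,
$$\begin{aligned}\int_0^\tau\Gamma(X_t;A,S)\,dt&=\int_0^s\sum_{j=0}^{J-1}\Gamma(X_{\theta+js};A,S)\,d\theta\\&\ge sJ\big(2w|A|-8\delta\epsilon n\big)-\frac{\delta s}{4w}\cdot4wJ\epsilon n\\&=\tau\big(2w|A|-9\delta\epsilon n\big).\end{aligned}$$
Thus $X$ is spreading. ∎

## 6. From couplings to exact sampling and metrics

*Proof of Corollary 1.3.* For $d\le2^{k-3}$, Proposition 1.2 gives a spectral gap of at least $1/2$. The discrete-time chain has nonnegative spectrum, gap at least $1/(2n)$, and at most $2^n$ states. It therefore mixes in $O(n^2)$ steps.

Any step-by-step coupling of the discrete-time chain becomes a Markovian coupling in continuous time when it is run at the rings of an independent Poisson clock of rate $n$. Fix a pair of starting states to which Theorem 1.1, Part 2, applies.

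For Part 1 of the corollary, drive both copies by the same random maps. With probability at least $1/2$, independently of the maps, the clock rings at least $\lfloor e^{cn}\rfloor$ times by time $e^{cn}$. If in addition the composition of the first $\lfloor e^{cn}\rfloor$ maps is constant, then the copies have met by that time. They do so with probability at most $e^{-cn}$, which gives the claim.

For Part 2, iterate the contracting one-step couplings. This gives $\mathbb E\rho(X_t,Y_t)\le De^{-\theta nt}$. At $t=e^{cn}$ the left side is at least $\mathbb P(X_t\ne Y_t)\ge1/2$. Hence $\theta\le e^{-cn}\ln(2D)$. ∎

## References

[1] E. P. Bernard, C. Chanal and W. Krauth. Damage spreading and coupling in Markov chains. arXiv:1010.1195.

[2] I. Bezáková, A. Galanis, L. A. Goldberg, H. Guo and D. Štefankovič. Approximation via correlation decay when strong spatial mixing fails. *SIAM J. Comput.* 48 (2019), 279–349.

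[3] M. Bordewich, M. Dyer and M. Karpinski. Stopping times, metrics and approximate counting. *ICALP* 2006, 108–119.

[4] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS* 1997.

[5] X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. arXiv:2504.03406.

[6] X. Chen and K. Liu. A spectral local-to-global principle for spin systems on graphs with girth at least five. arXiv:2608.25491.

[7] C. Cooper, A. Frieze, M. Molloy and B. Reed. Perfect matchings in random $r$-regular, $s$-uniform hypergraphs. *Combin. Probab. Comput.* 5 (1996).

[8] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

[9] T. P. Hayes and E. Vigoda. A non-Markovian coupling for randomly sampling colorings. *FOCS* 2003.

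[10] J. Hermon, A. Sly and Y. Zhang. Rapid mixing of hypergraph independent sets. *Random Structures Algorithms* 54 (2019), 730–767. arXiv:1610.07999.

[11] K. Hukushima and W. Krauth. Damage spreading and coupling in spin glasses and hard spheres. arXiv:2410.05544.

[12] S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.* 52 (1988).

[13] Y. Kondratiev, T. Kuna and N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.* 18 (2013).

[14] V. S. A. Kumar and H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms* 18 (2001).

[15] E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.* 153 (2010).

[16] L. Péron and L. Budzynski. Perfect sampling of Ising spin glasses with bounding chains. arXiv:2610.37300.

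[17] J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms* 9 (1996).

[18] G. Qiu and J. Wang. Inapproximability of counting independent sets in linear hypergraphs. arXiv:2212.03072.

[19] A. Sly. Computational transition at the uniqueness threshold. *FOCS* 2010.

[20] D. Weitz. Counting independent sets up to the tree threshold. *STOC* 2006.
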